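\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\renewcommand\labelenumi{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\E{\mathbb E}
\newcommand\sign{\operatorname{sign}}
\newcommand\dd{\,\mathrm d}

\begin{document}
\title{Bounded generators, majorants of CCP functions\\ and the role of the Gaussian dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $h_{f,g}(\rho)=\E[f(\mathbf X)g(\mathbf Y)]$, where $\mathbf X,\mathbf Y$ are $\rho$-correlated standard Gaussian vectors in $\R^k$. Oertel showed that, for every $k$, each continuous odd completely correlation preserving (CCP) function equals $h_{f,f}$ for some $f\in L^2$. His bounds for the Grothendieck constant need $f\in L^\infty$. We determine the cost of this requirement over the real field. For $k\ge2$ and $a_n\ge0$, the infimum of $\|f\|_\infty^2$ over all $f$ such that $h_{f,f}$ majorises $\sum a_n\rho^n$ coefficientwise equals, up to absolute constants,
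\[
\sum_{\nu\ge0}\#B_\nu\,\max_{n\in B_\nu}a_n,\qquad B_\nu=\{n\in\N_0:\nu\le k^{1/4}\sqrt n<\nu+1\}.
\]
The same holds in $L^p$, $p>2$, with constants depending only on $p$. Hence Oertel's representation theorem extends to no exponent above $2$, and the largest $n$-th Taylor coefficient of $h_{f,f}$ with $|f|\le1$ has order $\min\{1,k^{1/4}/\sqrt n\}$. For $k=1$ the characterisation fails, because of an extremal property of the sign function. Finally, $\rho^n$ is a multiple of a mixture of functions $h_{f,g}$ with $|f|,|g|\le1$ if and only if $k\ge2n$, and we find the least multiple up to an absolute factor.
\end{abstract}

\noindent\textbf{Key words and phrases.} Grothendieck inequality, CCP function, Hermite expansion, Laguerre polynomial, de Leeuw--Kahane--Katznelson theorem.

\noindent\textbf{MSC2020 subject classifications.} Primary 42C10, 33C45; secondary 46B28, 60G15.

\section{Introduction and motivation: from square integrable to bounded generators}

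\subsection{Historical background and framework}

Grothendieck's proof of his inequality \cite{G} depends on the equality $\E[\sign(X)\sign(Y)]=\frac2\pi\arcsin\rho$ for standard Gaussians with correlation $\rho$. Krivine \cite{Kri} improved the constant by inverting its right side. Braverman, Makarychev, Makarychev and Naor \cite{BMMN} improved it again by replacing the sign with functions of two variables. The object of interest is therefore
\[
h_{f,g}(\rho):=\E[f(\mathbf X)g(\mathbf Y)],\qquad \rho\in[-1,1],
\]
where $\mathbf X,\mathbf Y$ are jointly Gaussian standard vectors in $\R^k$ with $\E[\mathbf X\mathbf Y^\top]=\rho I_k$. Naor and Regev \cite{NR} proved that mixtures of such functions, with $|f|,|g|\le1$, yield the real Grothendieck constant $K_G^\R$ as $k\to\infty$. Recent estimates \cite{S,HJM}, which reach $1.773\le K_G^\R\le1.7799$, also let $k$ tend to infinity.

Oertel \cite{Oe} studies these functions through their entrywise action on matrices. A function $\psi$ is \emph{completely correlation preserving} (CCP) if $\psi[\Sigma]:=(\psi(\sigma_{ij}))$ is a correlation matrix whenever $\Sigma=(\sigma_{ij})$ is one. By Schoenberg's theorem \cite{Sch}, the continuous CCP functions are the series $\sum a_n\rho^n$ with $a_n\ge0$ and $\sum a_n=1$. Section~6.4 of \cite{Oe} contains two representation theorems, valid for every $k$:
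\begin{itemize}
\item[(R1)] each continuous odd CCP function is $h_{f,f}$ for some $f$ with $\|f\|_2=1$;
\item[(R2)] each real power series with absolutely summable coefficients is $h_{f,g}$ for some $f,g\in L^2$.
\end{itemize}
The estimates of $K_G^\R$ in that section, however, involve $\|f\|_\infty\|g\|_\infty$. Oertel names the recognition of functions with bounded generators as one of the main obstacles to his scheme. We show how far (R1) and (R2) can be improved in this direction.

Equality in (R1) is too much to ask, since a polynomial has only polynomial generators $f$. The little Grothendieck inequality uses less. Say that $h_{f,f}$ \emph{majorises} $\psi=\sum a_n\rho^n$ if $h_{f,f}[\Sigma]-\psi[\Sigma]$ is positive semidefinite for all correlation matrices $\Sigma$. By Schoenberg's theorem, this means that the $n$-th Taylor coefficient of $h_{f,f}$ is at least $a_n$ for every $n$. Rounding $k$ Gaussian projections with $f$ then proves
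\[
\operatorname{tr}(A\,\psi[\Sigma])\le\|f\|_\infty^2\max_{x_i=\pm1}x^\top Ax
\]
for all positive semidefinite $A$. The classical case is $\psi(\rho)=\rho$ and $f=\sqrt{\pi/2}\,\sign$.

Our main result, Theorem~\ref{thm:main}, finds the least $\|f\|_\infty$ up to absolute constants, for all $\psi$ with non-negative summable coefficients and all $k\ge2$. Theorem~\ref{thm:line} explains why $k=1$ is different. Theorem~\ref{thm:exact} treats (R2) for powers of $\rho$, with mixtures allowed as in \cite{NR}. We do not obtain a new numerical bound for $K_G^\R$.

The model for Theorem~\ref{thm:main} is the theorem of de Leeuw, Kahane and Katznelson \cite{LKK}, by which every square summable sequence is majorised by the Fourier coefficients of a continuous function. We adapt their iteration in Section~\ref{sec:iteration}. Nazarov \cite{Naz} extended their result, with bounded functions, to orthonormal systems whose $L^1$-norms are bounded below. The Hermite system is not of this kind, as $\|H_n\|_1\asymp n^{-1/4}$ \cite{LC}, and our answer is an amalgam norm (cf.\ \cite{FS}). In fixed dimension, the order $n^{-1/2}$ in Corollary~\ref{cor:coeff} agrees with \cite{LC} and with the local bounds for Hermite eigenfunctions (cf.\ \cite{KT}). At the other extreme, for fixed $n$ and $k\to\infty$, the central limit theorem gives sign-valued functions whose $n$-th coefficient tends to $2/\pi$ \cite[Example~3.1]{HJM}; see also \cite{S}. Our estimates are uniform in $k$ and $n$, and treat all coefficients at once. They show that a coefficient of constant size first becomes possible when $k$ has order $n^2$.

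\subsection{Preliminaries and notation}

\textit{Constants and norms} -- The symbols $C$, $\lesssim$, $\gtrsim$, $\asymp$ refer to absolute positive constants. In particular, these never depend on $k$. Scalar functions on $\R^k$ are real-valued, $\gamma_k$ is the standard Gaussian measure, and $\|f\|_p$ is the norm in $L^p(\gamma_k)$.

\textit{Hermite expansions} -- Let $H_n$ be the orthonormal Hermite polynomials on $\R$. Let $P_n$ be the orthogonal projection of $L^2(\gamma_k)$ onto the Hermite polynomials of total degree $n$, and put $N:=\sum nP_n=-\Delta+x\cdot\nabla$. Then \cite[Section~6.2]{Oe}
\[
h_{f,g}(\rho)=\sum_{n\ge0}p_n(f,g)\rho^n,\qquad p_n(f,g):=\langle P_nf,P_ng\rangle,\qquad h_{f\otimes g,f\otimes g}=h_{f,f}\,h_{g,g}.
\]
For $g(t)=\cos\omega t+\sin\omega t$, the generating function of the $H_j$ gives $p_j(g,g)=e^{-\omega^2}\omega^{2j}/j!$. By Stirling's formula, for each $T$ there are $c_T,\omega_T>0$ such that
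\begin{equation}\label{eq:poisson}
e^{-\omega^2}\omega^{2j}/j!\ge c_T/\omega\qquad\text{if }\omega\ge\omega_T\text{ and }|j-\omega^2|\le T\omega.
\end{equation}

\textit{Spherical harmonics} (cf.\ \cite{AAR,Th}) -- Write $x=r\theta\in\R^d$, let $\chi_d$ be the law of $r$ under $\gamma_d$, and give the sphere its uniform probability measure. Let $\mathcal H^d_m$ be the space of spherical harmonics of degree $m$. It is non-zero for all $m$ if $d\ge2$, and for $m\in\{0,1\}$ if $d=1$. Let $R^d_{m,j}$ be the positive multiple of
\[
r^mL_j^{(m+d/2-1)}(r^2/2)
\]
which has norm one in $L^2(\chi_d)$, where $L_j^{(\alpha)}$ is the Laguerre polynomial. As $Y$ runs through orthonormal bases of the spaces $\mathcal H_m^d$, the functions $R^d_{m,j}(r)Y(\theta)$ form an orthonormal basis of $L^2(\gamma_d)$. Each lies in the range of $P_{m+2j}$. We denote by $\Pi_m$ the projection onto $L^2(\chi_d)\otimes\mathcal H_m^d$. For $Y\in\mathcal H^d_m$,
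\begin{equation}\label{eq:N}
N(aY)=\Big(-a''-\Big(\frac{d-1}r-r\Big)a'+\frac{m(m+d-2)}{r^2}\,a\Big)Y.
\end{equation}
An orthonormal basis $(Y_s)$ of $\mathcal H_m^d$ satisfies $\sum_sY_s^2=D:=\dim\mathcal H_m^d$. The mean of $\|Y\|_4^4$ over the unit sphere of $\mathcal H_m^d$ is therefore $3D/(D+2)$. So, for $d\ge2$, we can fix
\begin{equation}\label{eq:Y}
Y^{(m)}\in\mathcal H_m^d\quad\text{with}\quad\|Y^{(m)}\|_2=1,\quad\|Y^{(m)}\|_4^4\le3.
\end{equation}

\textit{Blocks} -- For $\nu\in\N_0$ and $\psi=\sum a_n\rho^n$ with $a_n\ge0$, put
\[
B_\nu:=\N_0\cap\Big[\frac{\nu^2}{\sqrt k},\frac{(\nu+1)^2}{\sqrt k}\Big),\qquad
\|\psi\|_{(k)}:=\sum_{\nu\ge0}\#B_\nu\,\max_{n\in B_\nu}a_n,\qquad \ell(n):=\frac{\sqrt n}{k^{1/4}}.
\]
Empty blocks contribute zero. The interval defining $B_\nu$ has length $(2\nu+1)/\sqrt k$, and $\nu\le\sqrt k\,\ell(n)<\nu+1$ on $B_\nu$. Hence
\begin{equation}\label{eq:size}
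\#B_\nu\asymp\max\{1,\ell(n)\}\qquad\text{for }n\in B_\nu.
\end{equation}
If $n\in B_\nu$ and $t\in\N_0$ satisfies $|t-n|\le\ell(n)$, then $k^{1/4}|\sqrt t-\sqrt n|\le1$. Thus $t\in B_{\nu-1}\cup B_\nu\cup B_{\nu+1}$, where $B_{-1}:=\emptyset$.

\section{Taylor coefficients of $h_{f,f}$: a three-term recurrence approach}

A bounded function has most of its $L^2$-mass where $|x|^2-k$ is of order $\sqrt k$. Multiplication by $|x|^2-k$ acts on Laguerre coefficients as a second order difference operator. We will see that this prevents the coefficients from concentrating on a small part of a block.

\begin{lemma}\label{lem:discrete}
Let $L\in\N$, let $u_i\in\R$ for $|i|\le2L$, and let $F_i\ge0$ for $|i|<2L$. Assume one of the following:
\begin{enumerate}
\item $2|u_i|\le|u_{i+1}|+|u_{i-1}|+F_i$ for all $|i|<2L$;
\item there is $\lambda\in(0,1)$ with $|u_{i+1}+u_{i-1}-2\lambda u_i|\le F_i$ for all $|i|<2L$.
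\end{enumerate}
Then $u_0^2\lesssim L^{-1}\sum_iu_i^2+L^3\sum_iF_i^2$.
\end{lemma}

\begin{proof}
Put $v_j:=|u_j|+|u_{-j}|$ and $F:=\sum_iF_i$. In case (i), summation over $|i|\le j$ gives $v_{j+1}-v_j\ge-F$. Hence $2|u_0|\le v_j+jF$.

In case (ii), write $\lambda=\cos\vartheta$ and $e_i:=u_{i+1}+u_{i-1}-2\lambda u_i$. Induction on $j\le2L$ gives
\[
u_j+u_{-j}=2u_0\cos j\vartheta+\sum_{|i|<j}e_i\,\frac{\sin((j-|i|)\vartheta)}{\sin\vartheta}.
\]
Hence $2|u_0\cos j\vartheta|\le v_j+jF$. At least one of $|\cos j\vartheta|$ and $|\cos2j\vartheta|$ is at least $1/2$.

In both cases, $|u_0|\le v_j+v_{2j}+2LF$ for $1\le j\le L$. Square, average over $j$, and use $F^2\le4L\sum_iF_i^2$.
\end{proof}

\begin{proposition}[\textbf{Block inequality}]\label{prop:block}
Let $k\ge1$ and $w(x):=(|x|^2-k)/\sqrt k$. If $f$ and $wf$ belong to $L^2(\gamma_k)$, then
\[
\|h_{f,f}\|_{(k)}\lesssim\|f\|_2^2+\|wf\|_2^2.
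\]
In particular, for $2<p\le\infty$ we have $\|h_{f,f}\|_{(k)}\le C_p\|f\|_p^2$, where $C_p$ depends only on $p$.
\end{proposition}

\begin{proof}
We claim that, if $\ell:=\ell(n)\ge8$, then
\begin{equation}\label{eq:local}
\ell\,\|P_nf\|_2^2\lesssim\sum_{|t-n|\le\ell}\big(\|P_tf\|_2^2+\|P_t(wf)\|_2^2\big).
\end{equation}
Note that $\ell^2\le n$ and $\sqrt k/n=\ell^{-2}$. Put $L:=\lfloor\ell/8\rfloor$. All integers $t=n+2i$ with $|i|\le2L$ satisfy $|t-n|\le\ell/2$, and so $t\asymp n$.

Fix $m\equiv n\pmod 2$ and an element $Y$ of an orthonormal basis of $\mathcal H_m^k$. For $t=m+2j$, let $c_t$ and $d_t$ be the coefficients of $f$ and $wf$ at $R^k_{m,j}Y$. Put $c_t=d_t=0$ for $t<m$. With $\alpha=m+k/2-1$ and $R_j=R^k_{m,j}$, the Laguerre recurrence reads
\[
\tfrac12r^2R_j=(2j+\alpha+1)R_j-\sqrt{(j+1)(j+\alpha+1)}\,R_{j+1}-\sqrt{j(j+\alpha)}\,R_{j-1}.
\]
With $\mu:=m(m+k-2)\ge0$, it yields
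\begin{equation}\label{eq:rec}
\sqrt k\,d_t=2t\,c_t-A_tc_{t+2}-A_{t-2}c_{t-2},\qquad A_t:=\big((t+2)(t+k)-\mu\big)_+^{1/2}.
\end{equation}
This also holds for $t<m$, because $A_t=0$ for $t\le m-2$. Let $W:=\{n+2i:|i|<2L\}$ and $u_i:=c_{n+2i}$. There are two cases.

Suppose first that $A_t\le t$ for all $t\in W$. Since $A_{t-2}\le A_t$, equality \eqref{eq:rec} gives
\[
2|c_t|\le|c_{t+2}|+|c_{t-2}|+C\ell^{-2}|d_t|\qquad(t\in W).
\]
This is hypothesis (i) of Lemma~\ref{lem:discrete}.

Suppose next that $\beta:=A_{t_0}/t_0>1$ for some $t_0\in W$. Put
\[
q(t):=1+\frac{k+2}t+\frac{2k-\mu}{t^2}.
\]
Then
\[
\frac{A_t^2}{t^2}=q(t)_+,\qquad\frac{A_{t-2}^2}{t^2}=\Big(q(t)-\frac{4t+2k}{t^2}\Big)_+.
\]
As $q(t_0)=\beta^2>1$, we have $\mu\lesssim kn$. Therefore, for $t\in W$,
\[
|q(t)-q(t_0)|\lesssim\frac{k\ell}{n^2}=\ell^{-3},\qquad\frac{4t+2k}{t^2}\lesssim\ell^{-2}.
\]
Since $|s-\beta|\le|s^2-\beta^2|$ for $s\ge0$, both $A_t/t$ and $A_{t-2}/t$ lie within $C\ell^{-2}$ of $\beta$. Dividing \eqref{eq:rec} by $\beta t$ gives
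\[
|c_{t+2}+c_{t-2}-2\beta^{-1}c_t|\le C\ell^{-2}\big(|d_t|+|c_{t+2}|+|c_{t-2}|\big)\qquad(t\in W).
\]
This is hypothesis (ii).

In either case, Lemma~\ref{lem:discrete} and $L\asymp\ell$ show that $\ell c_n^2\lesssim\sum_{|i|\le2L}(c_{n+2i}^2+d_{n+2i}^2)$. Summing over $m$ and $Y$ proves \eqref{eq:local}.

By \eqref{eq:size} and the remark following it, for all $n\in B_\nu$,
\[
\#B_\nu\,\|P_nf\|_2^2\lesssim\sum_{t\in B_{\nu-1}\cup B_\nu\cup B_{\nu+1}}\big(\|P_tf\|_2^2+\|P_t(wf)\|_2^2\big).
\]
Here the case $\ell(n)<8$ is trivial, as then $\#B_\nu\lesssim1$. Summing over $\nu$ proves the first assertion.

Finally, $w$ is a normalised sum of $k$ independent copies of $x_1^2-1$. By the Marcinkiewicz--Zygmund inequality, each of its moments is bounded uniformly in $k$. H\"older's inequality now gives the second assertion.
\end{proof}

\section{Construction of bounded majorants}

\subsection{Functions which fill one block}

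We look for functions whose Hermite weight is spread over a block without gaps, and which do not interfere with one another. For $k\ge3$, we use a spherical harmonic times a radial wave supported on a shell of unit thickness. One further coordinate serves to fill the gaps.

\begin{lemma}\label{lem:zones}
Let $k\ge2$. There are a partition $\mathcal Z$ of $\N_0$ into finite sets, pairwise orthogonal functions $\varphi_Z\in L^2(\gamma_k)$ for $Z\in\mathcal Z$, and orthogonal projections $Q_n=Q_nP_n$, with the following properties:
\begin{enumerate}
\item $\sum_Z\#Z\,\max_{n\in Z}a_n\lesssim\|\sum a_n\rho^n\|_{(k)}$ whenever $a_n\ge0$;
\item $\|\varphi_Z\|_3\lesssim1$;
\item if $n\in Z$, then $\#Z\,\|Q_n\varphi_Z\|_2^2\ge1$, and $Q_n\varphi_{Z'}=0$ for all $Z'\ne Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
After rescaling, it suffices to have $\gtrsim1$ in (iii). Property (i) holds as soon as each block $B_\nu$ meets boundedly many sets $Z$, each with $\#Z\lesssim\#B_\nu$. By \eqref{eq:size}, this is true of both partitions below.

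\emph{The case $k=2$.} The sets
\[
Z_m:=\{n\equiv m\ (\mathrm{mod}\ 2):m^2\le n<(m+2)^2\},\qquad m\in\N_0,
\]
partition $\N_0$, and $\#Z_m=2\omega$, where $\omega:=m+1$. Put $Q_n:=P_n\Pi_m$ for $n\in Z_m$. In polar coordinates $(r,\vartheta)$, let
\[
\varphi_{Z_m}:=\sqrt\omega\,J_m(\omega r)\cos m\vartheta=\frac{\sqrt\omega\,i^{-m}}{2\pi}\int_0^{2\pi}e^{i\omega r\cos(\vartheta-t)}\cos mt\dd t.
\]
We have $\E[e^{i\langle\xi,\mathbf X\rangle-i\langle\xi',\mathbf Y\rangle}]=e^{-\omega^2+\rho\langle\xi,\xi'\rangle}$ when $|\xi|=|\xi'|=\omega$. Expanding in $\rho$ and integrating over both angles gives, for $n\in Z_m$,
\[
\|P_n\varphi_{Z_m}\|_2^2=\frac\omega2\cdot\frac{e^{-\omega^2}\omega^{2n}}{n!}\cdot2^{-n}\binom n{(n-m)/2},
\]
with twice this value if $m=0$. Here $|n-\omega^2|\le3\omega$ and $m\le\sqrt n$. By Stirling's formula, each of the last two factors is $\gtrsim1/\omega$. This proves (iii).

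For $m\ge1$ and $s>0$, Krasikov's inequality \cite{Kra} states that $|s^2-m^2+\frac14|^{1/4}|J_m(s)|\le\sqrt{2/\pi}$. Hence $|\varphi_{Z_m}|\le|r^2-r_m^2|^{-1/4}$ for some $r_m\in(0,1)$. As $r^2$ has a bounded density, (ii) follows. For $m=0$ we use $|J_0|\le1$.

\emph{The case $k\ge3$.} Put $d:=k-1$, and write points of $\R^k$ as $(r\theta,x_0)\in\R^d\times\R$. The projections $\Pi_m$ act on the first variable. Let $\E_0$ be the projection which integrates out $x_0$. Let $\ell_0\ge1$ be an absolute constant, chosen below, and let $\nu_0$ be the least multiple of $4$ with $\nu_0\ge\ell_0\sqrt k$.

\emph{Low degrees.} Each $n<\nu_0^2/\sqrt k$ forms a set $Z=\{n\}$. For these $n$ we have $n^2\lesssim d$. Put
\[
Q_n:=P_n\E_0,\qquad\varphi_{\{n\}}:=r^nY^{(n)}(\theta)/\|r^n\|_2.
\]
Then $Q_n\varphi_{\{n\}}=\varphi_{\{n\}}$ has norm one, and \eqref{eq:Y} gives
\[
\|\varphi_{\{n\}}\|_4^4\le3\prod_{i=0}^{n-1}\frac{d+2n+2i}{d+2i}\le3e^{2n^2/d}\lesssim1.
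\]

\emph{High degrees.} For each multiple $\nu\ge\nu_0$ of $4$, let $Z:=B_\nu\cup\dots\cup B_{\nu+3}$, and put
\[
s:=\frac{\nu^2}{\sqrt k},\qquad\ell:=\frac\nu{\sqrt k}\ge\ell_0,\qquad\omega:=\frac\ell2,\qquad E:=s-\omega^2.
\]
Thus $\ell^2=s/\sqrt k$ and $\#Z\asymp\ell$. Let $m=m_\nu$ be the largest integer in $\N_0$ such that
\begin{equation}\label{eq:m}
\mu:=m(m+d-2)\le d\,(s-\ell^2/2).
\end{equation}
Since $m\le\sqrt{ds}$ and $k^{1/4}\le\sqrt d$, replacing $m$ by $m+1$ increases the left side by $2m+d-1\le3d\ell$. Replacing $\nu$ by $\nu+4$ increases the right side, which equals $ds(1-\frac1{2\sqrt k})$, by at least $4d\ell$. Consequently the integers $m_\nu$ are distinct, and
\[
\ell^2/4\le E-\mu/d\le\ell^2/4+3\ell.
\]

On $[\sqrt d,\sqrt d+1]$ put $V(r):=E-\mu/r^2$. There $0\le V'\le2s/\sqrt d\lesssim\ell^2$, and so $V\asymp\ell^2$. Let $S$ be a primitive of $\sqrt V$. Then $|S'|+|S''|\lesssim\ell$. Fix a smooth non-zero function $\eta:\R\to[0,1]$ with support in $(0,1)$, and put
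\[
a(r):=\eta(r-\sqrt d)\cos S(r),\qquad F:=a(r)Y^{(m)}(\theta).
\]
After adding $\pi/2$ to $S$ if necessary,
\[
\|F\|_2^2\ge\frac12\int\eta(r-\sqrt d)^2\dd\chi_d(r)\gtrsim1.
\]
Indeed, the integral is positive for each $d$, and it has a positive limit by the central limit theorem.

Since $(S')^2=V$, we have
\[
a''+Va=\eta''\cos S-(2\eta'S'+\eta S'')\sin S.
\]
Thus $|a''+Va|+|a'|\lesssim\ell$. Also $|(d-1)/r-r|\le4$ on the support of $a$. By \eqref{eq:N}, $\|(N-E)F\|_2\lesssim\ell$. Chebyshev's inequality provides an absolute constant $T$, independent of $\ell_0$, with
\begin{equation}\label{eq:cheb}
\sum_{|i-E|\le T\ell}p_i(F,F)\gtrsim1.
\end{equation}

Now put
\[
g(x_0):=\cos\omega x_0+\sin\omega x_0-e^{-\omega^2/2},\qquad\varphi_Z:=F\otimes g,
\]
and $Q_n:=P_n\Pi_m(I-\E_0)$ for $n\in Z$. Property (ii) follows from \eqref{eq:Y}. If $n\in Z$, then $0\le n-s\le24\ell$. So each $i$ in \eqref{eq:cheb} satisfies $|n-i-\omega^2|\le(2T+48)\omega$. Choose $\ell_0$ so large that this forces $n-i\ge1$, and that \eqref{eq:poisson} applies. As $g$ has mean zero,
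\[
\|Q_n\varphi_Z\|_2^2=\|P_n\varphi_Z\|_2^2=\sum_ip_i(F,F)\,p_{n-i}(g,g)\gtrsim1/\ell.
\]

It remains to check orthogonality and the second part of (iii). Two low degree functions lie in the ranges of different $P_n$. Two high degree functions lie in the ranges of different $\Pi_m$. Finally, $\E_0$ fixes the low degree functions and annihilates the others.
\end{proof}

\subsection{The majorisation theorem}\label{sec:iteration}

\begin{theorem}[\textbf{CCP majorisation theorem}]\label{thm:main}
Let $k\ge2$ and $2<p\le\infty$. Let $\psi(\rho)=\sum a_n\rho^n$, where $a_n\ge0$ and $\sum a_n<\infty$. Then the following statements are equivalent:
\begin{enumerate}
\item $h_{f,f}$ majorises $\psi$ for some $f\in L^\infty(\gamma_k)$;
\item $h_{f,f}$ majorises $\psi$ for some $f\in L^p(\gamma_k)$;
\item $\|\psi\|_{(k)}<\infty$.
\end{enumerate}
More precisely,
\[
C_p^{-1}\|\psi\|_{(k)}\le\inf\big\{\|f\|_p^2:h_{f,f}\text{ majorises }\psi\big\}\le C\|\psi\|_{(k)},
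\]
where $C$ is absolute and $C_p$ depends only on $p$. If $\psi$ is odd, then $f$ may be taken odd. The left inequality also holds for $k=1$.
\end{theorem}

\begin{proof}
The left inequality is Proposition~\ref{prop:block}. Passing to the odd part of $f$ preserves $P_nf$ for odd $n$ and does not increase $\|f\|_p$. So it remains to assume (iii) and to construct a majorant with $\|f\|_\infty^2\lesssim\|\psi\|_{(k)}$.

With the objects of Lemma~\ref{lem:zones}, put
\[
M_Z(u):=\sqrt{\#Z}\,\max_{n\in Z}\|Q_nu\|_2,\qquad m_Z(u):=\sqrt{\#Z}\,\min_{n\in Z}\|Q_nu\|_2,
\]
and $b_Z:=(\#Z\max_{n\in Z}a_n)^{1/2}$. We write $\|\cdot\|$ for the norm of $l_2(\mathcal Z)$. Then $\|b\|^2\lesssim\|\psi\|_{(k)}$. It suffices to find $f$ with $\|f\|_\infty\lesssim\|b\|$ and $m_Z(f)\ge b_Z$ for all $Z$.

Each $M_Z$ is a seminorm, and $|m_Z(u)-m_Z(v)|\le M_Z(u-v)$. Lemma~\ref{lem:zones}(i) and Proposition~\ref{prop:block} give
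\begin{equation}\label{eq:M}
\|(M_Z(u))_Z\|\lesssim\|u\|_{5/2}.
\end{equation}
In particular, $1\le m_Z(\varphi_Z)\le M_Z(\varphi_Z)\le K_0$ for an absolute constant $K_0$. Moreover $M_Z(\varphi_{Z'})=0$ if $Z'\ne Z$.

\emph{Truncation.} Let $t\in l_2(\mathcal Z)$ and $0<\varepsilon<1$. We claim that there are a choice of signs in $v:=\sum\pm t_Z\varphi_Z$ and a function $u$ such that
\begin{equation}\label{eq:trunc}
\|v\|_3\lesssim\|t\|,\qquad\|u\|_\infty\lesssim\varepsilon^{-5}\|t\|,\qquad\|(M_Z(v-u))_Z\|\le\varepsilon\|t\|.
\end{equation}
The series converges in $L^2$ by orthogonality. For random signs, the inequalities of Khintchine and Minkowski give
\[
\E\|v\|_3^3\lesssim\Big\|\sum t_Z^2\varphi_Z^2\Big\|_{3/2}^{3/2}\lesssim\|t\|^3.
\]
Fix signs with $\|v\|_3\lesssim\|t\|$, and let $u$ be $v$ truncated at the heights $\pm\lambda\|t\|$. Then $\|v-u\|_{5/2}\lesssim\lambda^{-1/5}\|t\|$. By \eqref{eq:M}, the choice $\lambda=C\varepsilon^{-5}$ proves the claim.

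\emph{Iteration.} Put $K:=3K_0+2$ and $\varepsilon_j:=2^{-j}/(768K)$. We construct non-negative sequences $t^j$ and $L^j\ge b$, indexed by $\mathcal Z$. Let $v_j,u_j$ be given by \eqref{eq:trunc} for $t^j$ and $\varepsilon_j$, and put $f_j:=u_0+\dots+u_{j-1}+v_j$. We maintain the inequalities
\begin{equation}\label{eq:inv}
(1+2^{-j})L_Z^j\le m_Z(f_j)\le M_Z(f_j)\le(K-2^{-j})L_Z^j\qquad(Z\in\mathcal Z).
\end{equation}
They hold for $j=0$ with $L^0:=b$ and $t^0:=2b$.

Given stage $j$, put $\delta_Z:=M_Z(v_j-u_j)$, and note that $f_{j+1}=f_j-(v_j-u_j)+v_{j+1}$. If $\delta_Z\le2^{-j-1}L^j_Z$, put $L_Z^{j+1}:=L_Z^j$ and $t_Z^{j+1}:=0$. Then $M_Z(v_{j+1})=0$, and \eqref{eq:inv} persists for this $Z$. Otherwise put
\[
L_Z^{j+1}:=2^{j+2}K\delta_Z,\qquad t_Z^{j+1}:=3L_Z^{j+1}.
\]
Then $L_Z^{j+1}\ge KL_Z^j+\delta_Z$. This is at least $b_Z$, and at least $M_Z(f_j-(v_j-u_j))$. Therefore
\[
2L_Z^{j+1}\le m_Z(f_{j+1})\le M_Z(f_{j+1})\le(3K_0+1)L_Z^{j+1},
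\]
and \eqref{eq:inv} persists again.

By construction,
\[
\|t^{j+1}\|\le12K\,2^j\varepsilon_j\|t^j\|=\|t^j\|/64.
\]
Hence $\|u_j\|_\infty\lesssim32^j\,64^{-j}\|b\|$ and $\|v_j\|_3\to0$. So $f:=\sum_ju_j$ satisfies $\|f\|_\infty\lesssim\|b\|$, and $f_j\to f$ in $L^2$. Passing to the limit in \eqref{eq:inv} gives $m_Z(f)\ge b_Z$.
\end{proof}

Oertel derives $h_{f,f}'(0)\le\frac2\pi\|f\|_\infty^2$ from the little Grothendieck inequality \cite[Section~6.4]{Oe}. We obtain the correct order for every other coefficient.

\begin{corollary}\label{cor:coeff}
For all $k,n\in\N$,
\[
\sup\big\{|p_n(f,g)|:f,g:\R^k\to[-1,1]\text{ measurable}\big\}\asymp\min\Big\{1,\frac{k^{1/4}}{\sqrt n}\Big\}.
\]
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality we may take $f=g$. Apply Theorem~\ref{thm:main} to $\psi=\rho^n$ and use \eqref{eq:size}. This leaves only the lower bound for $k=1$. It follows from \eqref{eq:poisson} with $f(x)=(\cos\sqrt n\,x+\sin\sqrt n\,x)/\sqrt2$.
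\end{proof}

\begin{example}[\textbf{The exponent $2$ in (R1) is optimal}]
The function
\[
\psi(\rho):=\sum_{j\ge1}2^{-j}\rho^{4^j+1}
\]
is continuous, odd and CCP. Fix $k$. For large $j$ the exponents lie in distinct blocks, and each contributes $\gtrsim k^{-1/4}$ to $\|\psi\|_{(k)}$. Thus $\|\psi\|_{(k)}=\infty$. For no $k\in\N$ and no $p>2$ is there an $f\in L^p(\gamma_k)$ such that $h_{f,f}$ equals $\psi$, or even majorises it.
\end{example}

\subsection{The one-dimensional case: extremality of the Grothendieck function}

If $a_n=n^{-\beta}$ for odd $n$ and $a_n=0$ otherwise, then $\|\psi\|_{(k)}<\infty$ for all $k$ and all $\beta>1$. So a bounded majorant exists in the plane. The odd coefficients of $h_{\sign,\sign}=\frac2\pi\arcsin$ have order $n^{-3/2}$. The next theorem therefore shows that, on the line, a bounded majorant exists exactly when $\beta\ge3/2$.

\begin{theorem}\label{thm:line}
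Every measurable $f:\R\to[-1,1]$ satisfies
\[
\liminf_{n\to\infty,\ n\text{ odd}}\ \frac{p_n(f,f)}{p_n(\sign,\sign)}\le1.
\]
\end{theorem}

\begin{proof}
Put $b_n:=\langle f,H_n\rangle$ and $s_n:=\langle\sign,H_n\rangle$. For odd $n$,
\[
s_n=\sqrt{2/(\pi n)}\,H_{n-1}(0),\qquad H_n'(0)=\sqrt n\,H_{n-1}(0).
\]
These $s_n$ alternate in sign, $|s_n|\asymp n^{-3/4}$, and $s_nH_n'(0)>0$. For even $n$, $H_n'(0)=0$.

Suppose that $|b_n|\ge\lambda|s_n|$ for all large odd $n$, where $\lambda>1$. The function $xf(x)$ lies in $L^3(\gamma_1)$. By Proposition~\ref{prop:block}, its Hermite coefficients satisfy
\[
\sqrt{n+2}\,b_{n+2}+\sqrt{n+1}\,b_n=o(n^{-1/4}).
\]
For large odd $n$, each summand has modulus $\gtrsim n^{-1/4}$. Hence $b_n$ and $b_{n+2}$ have opposite signs. After replacing $f$ by $-f$ if necessary, $b_nH_n'(0)\ge\lambda s_nH_n'(0)$ for all large $n$.

Let $0<\rho<1$, and let $X$ be a standard Gaussian. Differentiating Mehler's formula at the origin gives
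\[
\Phi_f(\rho):=\sum_nb_nH_n'(0)\rho^n=\frac\rho{\sqrt{1-\rho^2}}\,\E\big[Xf\big(\sqrt{1-\rho^2}\,X\big)\big].
\]
Thus $\Phi_f(\rho)\le\Phi_{\sign}(\rho)=\sqrt{2/\pi}\,\rho/\sqrt{1-\rho^2}$. But $\Phi_f-\lambda\Phi_{\sign}$ is bounded below on $(0,1)$, as only finitely many of its coefficients are negative. Letting $\rho\to1$ gives a contradiction.
\end{proof}

\section{Exact representation of powers by bounded pairs}

We turn to (R2). Let $\mathcal B$ be the unit ball of $L^\infty(\gamma_k)$ with its weak$^*$ topology, which is compact and metrisable. Let $G_k(\psi)\in[0,\infty]$ be the infimum of all $M\ge0$ such that
\[
\psi(\rho)=M\int_{\mathcal B\times\mathcal B}h_{f,g}(\rho)\dd\mathbb P(f,g)\qquad(-1<\rho<1)
\]
for some Borel probability measure $\mathbb P$. In particular, $G_k(h_{f,g})\le\|f\|_\infty\|g\|_\infty$.

\subsection{Growth on the imaginary axis}

As in \cite{BMMN}, the formula
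\[
h_{f,g}(z)=\frac1{(2\pi)^k(1-z^2)^{k/2}}\iint f(x)g(y)\exp\Big(-\frac{|x+y|^2}{4(1+z)}-\frac{|x-y|^2}{4(1-z)}\Big)\dd x\dd y
\]
extends $h_{f,g}$ holomorphically to the strip $|\operatorname{Re}z|<1$. The kernel lies in $L^1(\R^{2k})$, locally uniformly in $z$. Approximating it by finite sums of product functions shows that $(f,g)\mapsto h_{f,g}(z)$ is continuous on $\mathcal B\times\mathcal B$. Mixtures of the $h_{f,g}$ are therefore well defined and holomorphic on the strip.

\begin{lemma}\label{lem:growth}
If $\psi$ is a polynomial and $u\in\R$, then $|\psi(ie^u)|\le G_k(\psi)(\cosh u)^{k/2}$.
\end{lemma}

\begin{proof}
Put $\tau:=e^u$ and $s:=1+\tau^2$. For $f,g\in\mathcal B$,
\[
h_{f,g}(i\tau)=(2\pi)^{-k}s^{-k/2}\iint f(x)e^{-|x|^2/(2s)}\,g(y)e^{-|y|^2/(2s)}\,e^{i\tau\langle x,y\rangle/s}\dd x\dd y.
\]
By Plancherel's theorem, its modulus is at most
\[
(2\pi)^{-k}s^{-k/2}(2\pi s/\tau)^{k/2}(\pi s)^{k/2}=(\cosh u)^{k/2}.
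\]
Integrate over $\mathbb P$ and apply the identity theorem.
\end{proof}

\subsection{A change of dimension and the sharp cost}

The next lemma trades $2n$ dimensions for a factor $\rho^n$. It rests on the mechanism behind the Hecke--Bochner identity (cf.\ \cite{Th}): the Laguerre parameter depends on $m$ and $d$ only through $m+d/2$. The final passage to a mixture follows \cite{NR}.

\begin{lemma}\label{lem:transfer}
Let $k\ge2$, $n\ge1$ and $\kappa:=\int|x|^{2n}\dd\gamma_k=2^n\Gamma(k/2+n)/\Gamma(k/2)$. For $U\in L^2(\gamma_{k+2n})$ put
\[
[U]:=\kappa^{-1}\sup_{r>0}\ r^{2n}\int_{\mathbb S^{k+2n-1}}U(r\theta)^2\dd\theta.
\]
If $[U]$ and $[V]$ are finite, then $G_k(\rho^nh_{U,V}(\rho))\le K_G^\R\sqrt{[U][V]}$.
\end{lemma}

\begin{proof}
Expand $U(r\theta)=\sum_{l,i}U_{l,i}(r)Y_{l,i}(\theta)$ in orthonormal bases $(Y_{l,i})_i$ of the spaces $\mathcal H_l^{k+2n}$. For $\theta\in\mathbb S^{k-1}$, let $e_m(\theta)$ be the vector of values at $\theta$ of an orthonormal basis of $\mathcal H_m^k$, divided by $(\dim\mathcal H_m^k)^{1/2}$. It is a unit vector. Define a Hilbert space valued function on $\R^k$ by
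\[
\mathbf A(r\theta):=\kappa^{-1/2}\bigoplus_{l,i}r^nU_{l,i}(r)\,e_{l+n}(\theta).
\]
Define $\mathbf B$ from $V$ in the same way. By Parseval's identity, $\|\mathbf A\|^2\le[U]$ and $\|\mathbf B\|^2\le[V]$ pointwise.

Since $r^{2n}\dd\chi_k=\kappa\dd\chi_{k+2n}$, we have $\kappa^{-1/2}r^nR_{l,j}^{k+2n}=R_{l+n,j}^k$. So a coefficient of $U$ in degree $l+2j$ becomes a coefficient of $\mathbf A$ in degree $l+2j+n$, and likewise for $V$. Hence
\[
\E\langle\mathbf A(\mathbf X),\mathbf B(\mathbf Y)\rangle=\rho^nh_{U,V}(\rho).
\]

Approximate $\mathbf A,\mathbf B$ in $L^2$ by functions $\mathbf A_j,\mathbf B_j$ with finitely many values and the same bounds. In its dual form \cite[Section~3.3]{Oe}, the Grothendieck inequality says that any finite matrix of inner products of vectors in a Hilbert unit ball is $K_G^\R$ times a convex combination of rank one sign matrices. Thus there are finitely supported probability measures $\mathbb P_j$ on $\mathcal B\times\mathcal B$ with
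\[
\langle\mathbf A_j(x),\mathbf B_j(y)\rangle=K_G^\R\sqrt{[U][V]}\int f(x)g(y)\dd\mathbb P_j(f,g).
\]
Take expectations at $(\mathbf X,\mathbf Y)$, and pass to a weakly convergent subsequence of $(\mathbb P_j)$.
\end{proof}

\begin{theorem}[\textbf{Cost of a power}]\label{thm:exact}
Let $k,n\in\N$. If $k<2n$, then $G_k(\rho^n)=\infty$. If $k\ge2n$, then
\[
\Lambda(k,n)\le G_k(\rho^n)\le C\Lambda(k,n),\qquad\Lambda(k,n):=\Big(1+\frac{2n}k\Big)^{\frac k4+\frac n2}\Big(1-\frac{2n}k\Big)^{\frac k4-\frac n2},
\]
where $C$ is absolute and $0^0:=1$. Moreover, $e^{n^2/k}\le\Lambda(k,n)\le4^{n^2/k}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:growth}, $G_k(\rho^n)\ge\sup_ue^{nu}(\cosh u)^{-k/2}$. The supremum is infinite if $k<2n$. Otherwise it equals $\Lambda(k,n)$, and it is approached as $\tanh u\to2n/k$. The last assertion follows from
\[
(1+x)\ln(1+x)+(1-x)\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)}\in[x^2,x^2\ln4]\qquad(0\le x\le1).
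\]

Let $k\ge2n$. Write $k+2n=2\alpha+2\beta$, where $2\alpha$ and $2\beta$ are integers differing by at most one. Then $\alpha,\beta\ge\max\{n,k/4\}$. For $(x',x'')\in\R^{2\alpha}\times\R^{2\beta}$ put
\[
U:=(1+a)^\alpha e^{-a|x'|^2/2},\qquad a:=\frac n{2\alpha-n}.
\]
Define $V$ in the same way from $x''$ and $\beta$. Both functions have mean one, and they depend on disjoint sets of variables. So $h_{U,V}=1$, and by Lemma~\ref{lem:transfer} it suffices to show that $\sqrt{[U][V]}\lesssim\Lambda(k,n)$.

On the unit sphere, $\xi:=|x'|^2$ has the beta distribution with parameters $\alpha,\beta$. Therefore
\[
[U]=\kappa^{-1}(1+a)^{2\alpha}a^{-n}\sup_{s>0}s^n\,\E e^{-s\xi}.
\]
If $k=2$, then $n=\alpha=\beta=1$ and $[U]=[V]=2=\Lambda(2,1)$. Otherwise put $c:=k/2-1=\alpha+\beta-n-1>0$. For $y\ge0$ we have
\[
y^{\beta-1}\le\Big(\frac{\beta-1}{ec}\Big)^{\beta-1}e^{cy}.
\]
Applying this with $y=1-\xi$ in the beta density gives
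\[
\E e^{-s\xi}\le\frac{\Gamma(\alpha+\beta)}{\Gamma(\beta)}\Big(\frac{\beta-1}{ec}\Big)^{\beta-1}\frac{e^c}{(s+c)^\alpha}.
\]
Moreover,
\[
\sup_{s>0}\frac{s^n}{(s+c)^\alpha}=c^{n-\alpha}\,\frac{n^n(\alpha-n)^{\alpha-n}}{\alpha^\alpha}.
\]
Put $\sigma(t):=\Gamma(t+1)(e/t)^t$ and $\phi(t):=t\ln t$, with $\sigma(0)=1$ and $\phi(0)=0$. Collecting the factors, we find
\[
[U]\le\frac{\sigma(c)}{\sigma(\beta-1)}\,e^{\Theta(\alpha)},\qquad\Theta(t):=\phi(t)+\phi(t-n)-2\phi(t-n/2).
\]
By Stirling's formula, $\sigma(t)\asymp\sqrt{t+1}$. Since $\beta\ge k/4$, the quotient is $\lesssim1$. In the same way, $[V]\lesssim e^{\Theta(\beta)}$.

At $t_0:=k/4+n/2$ we have $e^{\Theta(t_0)}=\Lambda(k,n)$. If $k$ is even, then $\alpha=\beta=t_0$, and we are done. If $k$ is odd, then $\{\alpha,\beta\}=\{t_0\pm\frac14\}$ and $t_0-n\ge\frac14$. The function $\phi(t+\frac14)+\phi(t-\frac14)-2\phi(t)$ is bounded on $[\frac14,\infty)$. Hence $\Theta(\alpha)+\Theta(\beta)\le2\Theta(t_0)+C$, which completes the proof.
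\end{proof}

\begin{remark}[\textbf{Approaching $K_G^\R$ without series inversion}]
Let $n=1$ and $k\ge4$. In the proof above, take instead for $U$ and $V$ the multiples of $1/|x'|$ and $1/|x''|$ with mean one. Beta integrals and the log-convexity of $\Gamma$ give
\[
[U]=\frac{\Gamma(\alpha)^2}{(\alpha-1)\Gamma(\alpha-\frac12)^2}\le\frac{2\alpha-1}{2\alpha-2}\le\frac{k-1}{k-3},
\]
and the same bound holds for $[V]$. Conversely, any representation of $\rho$ with constant $M$ proves the Grothendieck inequality with constant $M$, by Gaussian rounding. So
\[
K_G^\R\le G_k(\rho)\le\frac{k-1}{k-3}\,K_G^\R.
\]
This rate is obtained in \cite{NR} after inverting a power series. An exactly linear mixture with constant $K_G^\R$ exists on the infinite-dimensional limit space of \cite[Lemma~3.5]{HJM}.
\end{remark}

\section{A summary of the main results}

Let $k\ge2$ and $n\ge1$. The table lists the least cost of each task up to absolute constants. The cost is $\|f\|^2$ in the first two rows, and $\|f\|\|g\|$, with mixtures allowed, in the last two.
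\begin{center}
\renewcommand\arraystretch{1.35}
\begin{tabular}{|l|c|c|}
\hline
Task & in $L^2(\gamma_k)$ & in $L^\infty(\gamma_k)$\\
\hline
majorise a continuous CCP function $\psi$ & $1$ & $\|\psi\|_{(k)}$\\
majorise $\rho^n$ & $1$ & $\max\{1,(n^2/k)^{1/4}\}$\\
represent $\rho^n$, where $k\ge2n$ & $1$ & $\Lambda(k,n)$\\
represent $\rho^n$, where $k<2n$ & $1$ & $\infty$\\
\hline
\end{tabular}
\end{center}
For both tasks, the cost of $\rho^n$ in $L^\infty$ stays bounded precisely when $n^2/k$ does. Beyond that point, the cost of majorisation grows like a fourth root of $n^2/k$, and the cost of exact representation grows exponentially until it becomes infinite.

\section{Concluding remarks and open problems}

Theorem~\ref{thm:main} gives a necessary condition for the equality $\psi=h_{f,f}$ with bounded $f$. For $k\ge2$, it is the strongest necessary condition that is preserved when coefficients are decreased. It does not characterise the equality itself. The following questions also remain open.
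\begin{itemize}
\item[(RP1)] Which CCP functions have a bounded majorant when $k=1$? By Theorem~\ref{thm:line}, the signs of the Hermite coefficients must enter the answer.
\item[(RP2)] Does Theorem~\ref{thm:main} have an analogue for the circularly symmetric functions on $\mathbb C^k$ used in \cite[Chapter~7]{Oe}? Proposition~\ref{prop:block} applies to their real and imaginary parts, but the functions of Lemma~\ref{lem:zones} lack the required symmetry.
\item[(RP3)] Is the order $\Lambda(k,n)$ in Theorem~\ref{thm:exact} attained by a single pair $(f,g)$, uniformly in $k$ and $n$?
\end{itemize}

\end{document}
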